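\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Hfam}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Gramian Analysis of Dueling Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling Q-learning updates the action-common and action-differential parts of a Q-function with separate gains. Lee recently proved a finite-time error bound for its sampled tabular version under a joint spectral radius condition. That proof uses a reference filter, a four-term error decomposition, and a preliminary mean-square estimate. This paper derives the bound from a single drift inequality for a quadratic form. The matrix of the form is the inverse of a Gramian of the modes already visited. It is known before the next sample is drawn, so the noise is handled by expanding a square. No contraction norm, smoothing, or noise filter is needed. We recover Lee's theorem with the same constants and step-size range. The argument also gives more: a root-mean-square bound with a faster transient and a limiting error level that does not depend on the initial condition.
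\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins1992q} estimates the optimal Q-function of a discounted Markov decision process (MDP) from sampled transitions. Its dueling variant~\cite{wang2016dueling,daley2025analysis} stores that estimate as a value part plus an advantage part. Lee~\cite{lee2026dueling} showed that, in the tabular case, the error $x_k=Q_k-Q^\star$ obeys a noisy switching linear system (SLS)
\[
    x_{k+1}=M_kx_k+\alpha\xi_k ,
\]
where the mode $M_k$ depends on $Q_k$ and $\xi_k$ is a martingale difference. The main result of that paper, \cite[Theorem~6.1]{lee2026dueling}, assumes that a joint spectral radius (JSR) is below one. It bounds $\E\norm{x_k}_2$ by a decaying transient plus a term of order $\sqrt\alpha$.

The difficulty is that the modes depend on earlier noise. The terms of the unrolled recursion are therefore not orthogonal. A common quadratic Lyapunov function would avoid unrolling, but the JSR condition does not guarantee one. In addition, the variance of the noise grows with the error.

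Our observation is that the quadratic function need not be common to all modes. It only has to be known one step in advance. Let $q<1$ be a decay rate for products of modes, and consider the Gramian recursion
\[
    H_{k+1}=q^{-1}M_kH_kM_k^\top+(1-q)I .
\]
Stability keeps $H_k$ bounded, and $H_{k+1}$ is determined before $\xi_k$ is drawn. Adding a multiple of the dueling preconditioner to $H_k$ and inverting gives a quadratic form that contracts by the factor $q$ along the mode actually taken. The noise contributes a term of order $\alpha^2$, and the part of it that grows with the error is absorbed in the same step.

Lemma~\ref{lem:drift} is the drift inequality, Lemma~\ref{lem:gramian} constructs the form, and Theorem~\ref{thm:main} combines the two. Lee's theorem is Corollary~\ref{cor:lee}. The main text allows any valid stability constants and uses the noise constants written out in~\cite{lee2026dueling}. The Appendix, on which the main text does not rely, extends the corollary to every other valid pair of noise constants. As in~\cite{lee2026dueling}, samples are independent and identically distributed. No lemma of that paper is assumed.

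\section{Related Work}
The dueling architecture is due to Wang et al.~\cite{wang2016dueling}, and its tabular update was formalized by Daley et al.~\cite{daley2025analysis}. We take the two-gain recursion, its SLS model, and the target inequality from~\cite{lee2026dueling}. Lemmas~\ref{lem:product} and~\ref{lem:error} below are versions of facts established there, and we include short proofs. The linearization of the Bellman maximum by a stochastic policy is used in~\cite{lee2026switching}, which attributes it to~\cite{goyal2023first}.

Two general techniques are available for recursions of this kind. The first subtracts an auxiliary linear system driven by the same noise. In~\cite{lee2026switching,lee2026dueling}, this system is a fixed-policy reference filter. The proof in~\cite{lee2026dueling} splits the error into four sequences and estimates them twice, once to bound the second moment and once to obtain the theorem. Chandak~\cite{chandak2026} gives an elementary treatment of arbitrary-norm contractions with decreasing step-sizes, based on the noise averaging of Bravo and Cominetti~\cite{bravo2024}. It consists of a drift inequality for corrected iterates, a variance estimate for the averaged noise, and an induction that couples them. The second technique, due to Chen et al.~\cite{chen2020envelopes}, replaces the squared contraction norm by a generalized Moreau envelope. It yields a single drift inequality once the envelope is shown to be a smooth squared norm close to the original one. The results of~\cite{chandak2026,chen2020envelopes} cover general nonlinear contractions. Using them here requires first building a contraction norm from the JSR condition, and their constants differ from those of~\cite{lee2026dueling}. A piecewise-quadratic Lyapunov function is applied directly in~\cite{lee2026switching}, where it is noted that the resulting noise term is not guaranteed to vanish with $\alpha$.

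The device used here has classical roots. Quadratic Lyapunov functions that depend on past modes characterize uniform stability of an SLS, as shown by J.-W.~Lee and Dullerud~\cite{leedullerud2006}. The inverse of a forward covariance recursion is a standard Lyapunov matrix in Kalman filtering; see Reif et al.~\cite{reif1999} for a mean-square analysis in which this matrix is random. Our contribution is to apply this idea to the noise-dependent switching of Q-learning, with a Gramian whose upper and lower bounds are uniform in the step-size. We are not aware of an earlier analysis of Q-learning along these lines.

\section{Preliminaries}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $\norm{\cdot}_\infty$ for the maximum norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X\succ0$ means that $X$ is positive definite. Recall that $0\prec X\preceq Y$ implies $Y^{-1}\preceq X^{-1}$. Given matrices $M_0,M_1,\ldots$, we set $\Phi_{k,t}:=M_{k-1}\cdots M_t$ and $\Phi_{k,k}:=I$. Every random variable in this paper takes finitely many values, so all expectations are finite.

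\subsection{Switched linear systems and Lyapunov certificates}
The JSR~\cite{rota1960note} of a finite matrix family $\Hfam$ is
\[
    \rho(\Hfam):=\lim_{k\to\infty}\max_{M_0,\ldots,M_{k-1}\in\Hfam}\norm{M_{k-1}\cdots M_0}^{1/k}.
\]
Our certificate is a quadratic form whose matrix changes at each step. The next lemma describes one such step.

\begin{lemma}\label{lem:drift}
Let the vector $y$ and the matrices $M$, $G\succ0$, and $G_+\succ0$ be measurable with respect to a sigma-field $\F$, and let $\E[\xi\mid\F]=0$. If $MGM^\top\preceq\theta G_+$ for a constant $\theta>0$, then $y_+:=My+\alpha\xi$ satisfies
\[
    \E[y_+^\top G_+^{-1}y_+\mid\F]\le\theta\,y^\top G^{-1}y+\alpha^2\,\E[\xi^\top G_+^{-1}\xi\mid\F].
\]
\end{lemma}
\begin{proof}
Put $U:=G_+^{-1/2}MG^{1/2}$. The hypothesis says $UU^\top\preceq\theta I$. Hence $U^\top U\preceq\theta I$, that is, $M^\top G_+^{-1}M\preceq\theta G^{-1}$. Now expand $y_+^\top G_+^{-1}y_+$. The cross term has conditional mean zero because $G_+^{-1}My$ is $\F$-measurable.
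\end{proof}

\subsection{Discounted Markov decision processes}
The MDP has finite state and action sets $\Sset$ and $\Aset$, rewards $r(s,a,s')$ with $R_{\max}:=\max|r(s,a,s')|$, and discount factor $\gamma\in(0,1)$. Let $n:=|\Sset||\Aset|$. The matrix $P\in\R^{n\times|\Sset|}$ collects the transition probabilities $P(s'\mid s,a)$, and $R\in\R^n$ collects the expected rewards. The optimal Q-function $Q^\star$ is the fixed point of
\[
    F(Q):=R+\gamma PV_Q,\qquad V_Q(s):=\max_{a\in\Aset}Q(s,a).
\]
A stochastic policy $\mu$ defines $\Gamma^\mu\in\R^{|\Sset|\times n}$ by $(\Gamma^\mu x)(s):=\sum_a\mu(a\mid s)x(s,a)$. Its rows are probability vectors with disjoint supports, so $\norm{\Gamma^\mu}\le1$. Moreover, $\Gamma^\mu$ is a convex combination of the matrices $\Gamma^\pi$ of deterministic policies $\pi$, with weights $\prod_s\mu(\pi(s)\mid s)$. Finally, $d$ is a sampling distribution with full support on $\Sset\times\Aset$, and $D:=\operatorname{diag}(d)$.

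\section{Deterministic dueling dynamics}
\subsection{Modes and their products}
Let $\Pi$ be the orthogonal projection $(\Pi Q)(s,a):=|\Aset|^{-1}\sum_bQ(s,b)$, and let $\Pi_\perp:=I-\Pi$. Given reference gains $\bar\alpha,\bar\beta>0$, the algorithm uses $0<\alpha\le\bar\alpha$ and $\beta=(\bar\beta/\bar\alpha)\alpha$. Its preconditioner, denoted by $C^{VA}$ in~\cite{lee2026dueling}, is $\alpha N$, where
\[
    N:=|\Aset|\Pi+\frac{\bar\beta}{\bar\alpha}\Pi_\perp\succ0,\qquad g:=\norm{N}.
\]
The \emph{modes} are the matrices
\[
    A_\mu^{VA}:=I-\alpha T_\mu,\qquad T_\mu:=ND(I-\gamma P\Gamma^\mu),
\]
indexed by stochastic policies. Throughout, we impose the JSR condition of~\cite{lee2026dueling}:
\begin{equation}\label{eq:jsr}
    \rho(\bar\Hfam)<1,\qquad \bar\Hfam:=\{I-\bar\alpha T_\pi:\pi\text{ deterministic}\}.
\end{equation}
It controls products of modes for all smaller gains.

\begin{lemma}\label{lem:product}
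There are constants $K\ge1$ and $0<c<1/\bar\alpha$ such that, for all $0<\alpha\le\bar\alpha$, all $\ell\ge0$, and all modes $M_0,\ldots,M_{\ell-1}$,
\begin{equation}\label{eq:product}
    \norm{M_{\ell-1}\cdots M_0}\le Kq^\ell,\qquad q:=1-c\alpha.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:jsr}, there are $\theta\in(0,1)$ and $K\ge1$ such that every product of $j\ge0$ matrices from $\bar\Hfam$ has norm at most $K\theta^j$. With $u:=\alpha/\bar\alpha$, each mode equals $(1-u)I$ plus $u$ times a convex combination of matrices from $\bar\Hfam$. Multiplying out bounds the left side of \eqref{eq:product} by $K\sum_j\binom{\ell}{j}(1-u)^{\ell-j}(u\theta)^j=K(1-u+u\theta)^\ell$. Take $c:=(1-\theta)/\bar\alpha$.
\end{proof}

From now on, $(c,K)$ is \emph{any} pair with the property in Lemma~\ref{lem:product}. In particular, it may be the pair of \cite[Lemma~D.2]{lee2026dueling}.

\subsection{A Gramian along the switching path}
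Define the following constants, none of which depends on $\alpha$:
\[
    h:=(1+\gamma)g,\qquad L_0:=\norm{NDP},\qquad
    \lambda:=2+\frac{3\gamma L_0}{c},\qquad
    \Lambda:=3K^2\Bigl(1+\frac{\gamma L_0}{c}\Bigr).
\]
The next lemma supplies the matrices required by Lemma~\ref{lem:drift}. Note that $G_{k+1}$ involves only $M_0,\ldots,M_k$.

\begin{lemma}\label{lem:gramian}
Suppose that $\alpha h^2\le c/3$. For any sequence of modes $(M_k)$, set
\[
    H_0:=0,\qquad H_{k+1}:=q^{-1}M_kH_kM_k^\top+(1-q)I,\qquad G_k:=N/g+\lambda H_k.
\]
Then, for all $k\ge0$,
\[
    N/g\preceq G_k\preceq\Lambda I,\qquad M_kG_kM_k^\top\preceq qG_{k+1}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:product},
\[
    0\preceq H_k=(1-q)\sum_{j=0}^{k-1}q^{-j}\Phi_{k,k-j}\Phi_{k,k-j}^\top\preceq K^2I .
\]
This gives the first claim, because $1+\lambda K^2\le\Lambda$. By the recursion for $H_k$, the second claim reduces to showing that every mode $M=I-\alpha T_\mu$ satisfies
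\begin{equation}\label{eq:base}
    M(N/g)M^\top\preceq qN/g+q\lambda c\alpha I .
\end{equation}
Since $\norm{Dv}\le\norm{v}_\infty$ and $P\Gamma^\mu$ is row-stochastic, we have $\norm{T_\mu}\le h$. By \eqref{eq:product}, an eigenvalue $\tau$ of $T_\mu$ satisfies $|1-\alpha\tau|\le1-c\alpha$, so $c\le|\tau|\le h$. Hence $c\alpha\le\alpha h^2/c\le1/3$ and $q\ge2/3$. With $Z:=NDP\Gamma^\mu N$, whose norm is at most $gL_0$,
\[
    MNM^\top=N-2\alpha NDN+\alpha\gamma(Z+Z^\top)+\alpha^2T_\mu NT_\mu^\top
    \preceq N+\alpha g\,(2\gamma L_0+c/3)I .
\]
Now \eqref{eq:base} follows from $N\preceq qN+c\alpha gI$ and $4c/3+2\gamma L_0=\tfrac23\lambda c\le q\lambda c$.
\end{proof}

\section{Stochastic dueling Q-learning}
\subsection{AV-update and error system}
Fix $Q_0\in\R^n$, and let $V_0:=\Pi Q_0$ and $A_0:=\Pi_\perp Q_0$. At time $k$, draw $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$ independently of the past. With $Q_k:=V_k+A_k$ and
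\[
    \delta_k:=r(s_k,a_k,s_k')+\gamma\max_{b\in\Aset}Q_k(s_k',b)-Q_k(s_k,a_k),
\]
the recursion of \cite[Algorithm~3]{lee2026dueling} changes only the entries at the state $s_k$:
\[
\begin{aligned}
    V_{k+1}(s_k,b)&=V_k(s_k,b)+\alpha\delta_k,\\
    A_{k+1}(s_k,b)&=A_k(s_k,b)+\beta\bigl(\mathbf 1\{b=a_k\}-1/|\Aset|\bigr)\delta_k,
\end{aligned}
\qquad b\in\Aset.
\]
Thus $Q_{k+1}=Q_k+\alpha N\zeta_k$, where $\zeta_k$ equals $\delta_k$ in the coordinate $(s_k,a_k)$ and zero elsewhere. Let $\F_k$ be generated by the samples before time $k$, and write
\[
    x_k:=Q_k-Q^\star,\qquad w_k:=\zeta_k-\E[\zeta_k\mid\F_k],\qquad \xi_k:=Nw_k.
\]
The noise constants given in \cite[Lemma~D.4]{lee2026dueling} are
\begin{equation}\label{eq:sigma}
    \sigma_0:=\sqrt8\,g\bigl(R_{\max}+(1+\gamma)\norm{Q^\star}\bigr),\qquad
    \sigma_1:=\sqrt8\,g(1+\gamma)=\sqrt8\,h.
\end{equation}

\begin{lemma}\label{lem:error}
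There are $\F_k$-measurable modes $M_k$ such that $x_{k+1}=M_kx_k+\alpha\xi_k$. Moreover, $\E[\xi_k\mid\F_k]=0$ and
\begin{equation}\label{eq:noise}
    g^2\,\E[\norm{w_k}^2\mid\F_k]\le\tfrac14\bigl(\sigma_0^2+\sigma_1^2\norm{x_k}^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For each $s$, the number $V_{Q_k}(s)-V_{Q^\star}(s)$ lies between $\min_ax_k(s,a)$ and $\max_ax_k(s,a)$. Hence $V_{Q_k}-V_{Q^\star}=\Gamma^{\mu_k}x_k$ for some stochastic policy $\mu_k$. Choose one such policy for each of the finitely many values of $Q_k$. Then
\[
    \E[\zeta_k\mid\F_k]=D\bigl(F(Q_k)-Q_k\bigr)=-D(I-\gamma P\Gamma^{\mu_k})x_k ,
\]
which gives the recursion with $M_k:=A^{VA}_{\mu_k}$. The noise is centered by definition. For \eqref{eq:noise}, combine $\E[\norm{w_k}^2\mid\F_k]\le\E[\delta_k^2\mid\F_k]$ with
\[
    g|\delta_k|\le g\bigl(R_{\max}+(1+\gamma)\norm{Q_k}\bigr)\le(\sigma_0+\sigma_1\norm{x_k})/\sqrt8 .\qedhere
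\]
\end{proof}

\subsection{Finite-time error bound analysis}
Let $y_k:=x_k-\Phi_{k,0}x_0$ be the error with its free response removed. By Lemma~\ref{lem:error} and \eqref{eq:product},
\begin{equation}\label{eq:y}
    y_0=0,\qquad y_{k+1}=M_ky_k+\alpha\xi_k,\qquad \norm{x_k}\le Kq^k\norm{x_0}+\norm{y_k}.
\end{equation}
The main estimate follows by tracking $y_k^\top G_k^{-1}y_k$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:jsr}, and let $0<\alpha\le\min\{\bar\alpha,\,c/(\Lambda\sigma_1^2)\}$. Then, for every $Q_0\in\R^n$ and $k\ge0$,
\begin{equation}\label{eq:main}
    \bigl(\E\norm{x_k}^2\bigr)^{1/2}\le K(1-c\alpha)^k\norm{x_0}
    +\sqrt{\frac{\Lambda\alpha}{2c}}
    \left(\sigma_0^2+2K^2\sigma_1^2\Bigl(1-\frac{c\alpha}{2}\Bigr)^k\norm{x_0}^2\right)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
We have $\alpha h^2=\alpha\sigma_1^2/8\le c/3$, so Lemma~\ref{lem:gramian} applies to the realized modes. Both $G_k$ and $G_{k+1}$ are $\F_k$-measurable. Put $W_k:=y_k^\top G_k^{-1}y_k$ and $\bar q:=1-c\alpha/2$. The bounds $N/g\preceq G_k\preceq\Lambda I$ give
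\[
    \norm{y_k}^2\le\Lambda W_k,\qquad
    \xi_k^\top G_{k+1}^{-1}\xi_k\le g\,w_k^\top Nw_k\le g^2\norm{w_k}^2 .
\]
Therefore Lemma~\ref{lem:drift}, \eqref{eq:noise}, and \eqref{eq:y} yield
\[
\begin{aligned}
    \E[W_{k+1}\mid\F_k]
    &\le qW_k+\frac{\alpha^2}{4}\bigl(\sigma_0^2+2K^2\sigma_1^2q^{2k}\norm{x_0}^2+2\sigma_1^2\Lambda W_k\bigr)\\
    &\le\bar qW_k+\frac{\alpha^2}{4}\bigl(\sigma_0^2+2K^2\sigma_1^2q^{k}\norm{x_0}^2\bigr),
\end{aligned}
\]
where the last step uses $\alpha\Lambda\sigma_1^2\le c$. Take expectations and iterate from $W_0=0$. Since $1-\bar q=\bar q-q=c\alpha/2$, we have $\sum_{t<k}\bar q^{\,k-1-t}\le2/(c\alpha)$ and $\sum_{t<k}\bar q^{\,k-1-t}q^t\le2\bar q^{\,k}/(c\alpha)$. Hence
\[
    \E\norm{y_k}^2\le\Lambda\,\E W_k\le\frac{\Lambda\alpha}{2c}\bigl(\sigma_0^2+2K^2\sigma_1^2\bar q^{\,k}\norm{x_0}^2\bigr),
\]
and \eqref{eq:main} follows from \eqref{eq:y} and Minkowski's inequality.
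\end{proof}

It remains to compare constants. Let
\[
    L:=\sup_{\mu,\nu}\norm{NDP(\Gamma^\mu-\Gamma^\nu)}\le2L_0,\qquad \kappa:=\frac{\gamma KL}{c}.
\]
In terms of $\kappa$, the other constants of~\cite{lee2026dueling} are
\begin{equation}\label{eq:constants}
    C_0:=1+4K^2(1+\kappa^2),\qquad C_1:=\frac{4K^2(1+\kappa^2)}{c},\qquad
    \alpha_0:=\min\Bigl\{\bar\alpha,\frac{1}{2C_1\sigma_1^2}\Bigr\}.
\end{equation}

\begin{corollary}[{\cite[Theorem~6.1]{lee2026dueling}}]\label{cor:lee}
Assume \eqref{eq:jsr}. For every $Q_0\in\R^n$, $0<\alpha\le\alpha_0$, and $k\ge0$,
\begin{equation}\label{eq:lee}
\begin{aligned}
    \E\norm{Q_k-Q^\star}
    &\le K\Bigl(1-\frac{c\alpha}{2}\Bigr)^k\norm{x_0}
      +\alpha\gamma LK^2k\Bigl(1-\frac{c\alpha}{2}\Bigr)^{k-1}\norm{x_0}\\
    &\quad+(1+2\kappa)K\sqrt{\frac{2\alpha}{c}}
      \Bigl(\sigma_0^2+\sigma_1^2\bigl(2C_0\norm{x_0}^2+2C_1\alpha\sigma_0^2\bigr)\Bigr)^{1/2}.
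\end{aligned}
\end{equation}
The last term is $O(\sqrt\alpha)$ for fixed $Q_0$. The inequality remains true if the middle term is deleted.
\end{corollary}
\begin{proof}
Let $|\Aset|\ge2$. For deterministic policies $\pi,\pi'$ that differ at every state, $(\Gamma^\pi-\Gamma^{\pi'})(\Gamma^\pi-\Gamma^{\pi'})^\top=2I$. Hence $L\ge\sqrt2L_0$ and $\Lambda\le3K^2(1+\kappa)$. It follows that
\[
    \Lambda\le8K^2(1+\kappa^2)=2cC_1,\qquad \Lambda/2\le2K^2(1+2\kappa)^2 .
\]
By the first inequality, Theorem~\ref{thm:main} covers every $\alpha\le\alpha_0$. By the second, together with $K^2\le C_0$, the two terms of \eqref{eq:main} are at most the first and last terms of \eqref{eq:lee}. Finally, $\E\norm{x_k}\le(\E\norm{x_k}^2)^{1/2}$.

If $|\Aset|=1$, there is a single mode $M$, and $y_k=\alpha\sum_{t<k}M^{k-1-t}\xi_t$ is a sum of orthogonal terms. Put $v:=\sigma_0^2+2K^2\sigma_1^2\norm{x_0}^2$. Then \eqref{eq:product}, \eqref{eq:noise}, and \eqref{eq:y} give $\E\norm{y_k}^2\le\frac{\alpha K^2}{4c}\bigl(v+2\sigma_1^2\max_{t<k}\E\norm{y_t}^2\bigr)$ for $k\ge1$. Since $\alpha K^2\sigma_1^2\le c/8$, induction gives $\E\norm{y_k}^2\le\alpha K^2v/c$, and \eqref{eq:y} again implies \eqref{eq:lee}.

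The $O(\sqrt\alpha)$ statement holds because none of the constants depends on $\alpha$.
\end{proof}

\subsection{Example}
Consider the MDP of \cite[Example~5.1]{lee2026dueling}, which has one state, two actions, and $D=I/2$. Take $\gamma=0.9$ and $\bar\alpha=\bar\beta=1$. In the orthonormal basis $(1,\pm1)^\top/\sqrt2$, the family $\bar\Hfam$ consists of the two matrices
\[
    \begin{bmatrix}0.9&\pm0.9\\0&0.5\end{bmatrix}.
\]
The off-diagonal entry of a product of length $\ell$ has modulus at most $2.25\cdot0.9^\ell$, so $(c,K)=(0.1,3)$ is a valid pair. Here $L_0=\sqrt2$, $L=2$, $\kappa=54$, and $\Lambda\approx371$. The factor in front of the final parenthesis is about $43\sqrt\alpha$ in \eqref{eq:main} and about $1462\sqrt\alpha$ in \eqref{eq:lee}. The step-size range of Theorem~\ref{thm:main} is more than $500$ times as long as $(0,\alpha_0]$.

\appendix
\section*{Appendix}
\section{Other noise constants}
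The statement of \cite[Lemma~D.4]{lee2026dueling} asserts that there are constants with
\begin{equation}\label{eq:generalnoise}
    \E[\norm{\xi_k}^2\mid\F_k]\le\sigma_0^2+\sigma_1^2\norm{x_k}^2,\qquad k\ge0,
\end{equation}
and its proof supplies the values \eqref{eq:sigma}. Any other valid pair can be handled by a different choice of matrices in Lemma~\ref{lem:drift}. As in~\cite{lee2026dueling}, we compare the modes with one fixed mode, and as in~\cite{chandak2026}, we finish by induction on the second moment.

\begin{proposition}
Corollary~\ref{cor:lee} holds for all constants $\sigma_0,\sigma_1\ge0$ that satisfy \eqref{eq:generalnoise}, with $\alpha_0:=\bar\alpha$ if $\sigma_1=0$.
\end{proposition}
\begin{proof}
Fix $k\ge1$ and a mode $B$. Then $E_t:=M_t-B$ has norm at most $\alpha\gamma L$. Put $\omega_k:=1$ and $\omega_t:=(1-q)q^{k-1-t}$ for $0\le t<k$. For $0\le t\le k$, define
\[
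    O_t:=\sum_{j=t}^k\omega_j(B^{j-t})^\top B^{j-t},\qquad
    J_t:=\sum_{j=0}^{t-1}\omega_j^{-1}\Phi_{t,j+1}E_jE_j^\top\Phi_{t,j+1}^\top,\qquad
    G_t:=O_t^{-1}+J_t .
\]
The matrices $O_t\succ0$ are deterministic, $O_k=I$, and $G_{t+1}$ is $\F_t$-measurable. From \eqref{eq:product} and $\sum_t\omega_t\le2$, we obtain
\[
    \sum_{t=0}^k\norm{O_t}\le\frac{2K^2}{c\alpha},\qquad
    \norm{J_k}\le\frac{(\alpha\gamma LK)^2}{(1-q)^2}=\kappa^2 .
\]
For $t<k$, factor $M_t=XY$ with
\[
    X:=\begin{bmatrix}O_{t+1}^{-1/2}&\omega_t^{-1/2}E_t\end{bmatrix},\qquad
    Y:=\begin{bmatrix}O_{t+1}^{1/2}B\\ \omega_t^{1/2}I\end{bmatrix}.
\]
Since $Y^\top Y=O_t$, the matrix $YO_t^{-1}Y^\top$ is an orthogonal projection. Thus
\[
    M_tO_t^{-1}M_t^\top\preceq XX^\top=O_{t+1}^{-1}+\omega_t^{-1}E_tE_t^\top ,
\]
and adding $M_tJ_tM_t^\top$ gives $M_tG_tM_t^\top\preceq G_{t+1}$. Apply Lemma~\ref{lem:drift} with $\theta=1$ and sum over $t<k$. Because $G_{t+1}^{-1}\preceq O_{t+1}$ and $G_k\preceq(1+\kappa^2)I$,
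\begin{equation}\label{eq:generaly}
    \E\norm{y_k}^2\le(1+\kappa^2)\alpha^2\sum_{t<k}\norm{O_{t+1}}\,\E\norm{\xi_t}^2
    \le\frac{C_1\alpha}{2}\Bigl(\sigma_0^2+\sigma_1^2\max_{t<k}\E\norm{x_t}^2\Bigr).
\end{equation}
Let $m:=2C_0\norm{x_0}^2+2C_1\alpha\sigma_0^2\ge\norm{x_0}^2$. If $\E\norm{x_t}^2\le m$ for all $t<k$, then \eqref{eq:y}, \eqref{eq:constants}, and \eqref{eq:generaly} give
\[
    \E\norm{x_k}^2\le2K^2\norm{x_0}^2+C_1\alpha\sigma_0^2+m/2\le m .
\]
So this bound holds at all times, and $\E\norm{x_k}\le Kq^k\norm{x_0}+\sqrt{C_1\alpha/2}\,(\sigma_0^2+\sigma_1^2m)^{1/2}$ for every $k\ge0$. Since $\sqrt{C_1\alpha/2}=K\sqrt{1+\kappa^2}\sqrt{2\alpha/c}$, this implies \eqref{eq:lee} without its middle term.
\end{proof}

\end{document}
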